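# A SHORT CONVERGENCE PROOF FOR DECENTRALIZED PERSONALIZED FEDERATED LEARNING WITH QUANTIZED COORDINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-pFedMe trains personalized models over a directed network by combining local steps on Moreau envelopes with quantized averaging. Its main guarantee is linear convergence to a neighborhood of the optimum for strongly convex losses. The existing proof needs a recursion for local drift, a gradient-diversity lemma, and a term-by-term expansion of the perturbed update. We give a proof that needs none of them. One linear inequality bounds the distance between a communication round and an exact gradient step, and one application of Jensen's inequality absorbs that distance. We recover the stated rate and constants, and the same linear inequality gives the non-convex guarantee. The printed theorem needs three qualifications, each implicit in the earlier analysis, and we show by examples that it is false without them.

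## 1 INTRODUCTION

In personalized federated learning, each node fits its own model while drawing on the data of the others. The pFedMe method of T Dinh et al. (2020) ties these models to a shared reference model through Moreau envelopes. Anonymous (2026) replaces its server with finite-time quantized averaging (Rikos et al., 2022) and calls the result Q-pFedMe. Theorem 1 of that paper, which we call the *source*, bounds the optimality gap by an exponentially decaying term plus an explicit error floor.

The source's proof follows T Dinh et al. (2020) and Karimireddy et al. (2020). It squares the errors at the outset and must then control the resulting cross terms, both within a round and between rounds. Shorter arguments exist for related methods, but applying them directly loses a factor of the condition number (see Section 4). We postpone squaring until all errors have been added, which shortens the proof without this loss.

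**Main Contributions.**

- **A Short Proof.** We derive the global, asymptotic, and personalized bounds from one error estimate and one recursion (Theorem 1, proved in Appendix A.3). No lemma of the source or of T Dinh et al. (2020) is assumed.
- **Wider Scope.** The recursion needs no lower bound on the step size (Remark 1). The error estimate needs no convexity, so it also covers the non-convex case (Theorem 2).
- **A Precise Statement.** We make explicit the minimum number of rounds, the meaning of the personalized bound, and the requirement on the inner solver. Section 6 shows that each is needed.

## 2 NOTATIONS AND PRELIMINARIES

The Euclidean norm on $\mathbb R^n$ is $\|\cdot\|$, and $\lfloor\cdot\rfloor$ acts coordinatewise.

**Root-Mean-Square Norm.** For random vectors $u_1,\dots,u_N$, one per node, write
$$[\![u_i]\!]:=\Big(\frac1N\sum_{i=1}^N\mathbb E\|u_i\|^2\Big)^{1/2}.$$
A vector with no node index is treated as a constant family. This is an $L^2$ norm, so the triangle inequality holds regardless of dependence. For the node average $\bar u$,
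$$[\![\bar u]\!]^2+[\![u_i-\bar u]\!]^2=[\![u_i]\!]^2. \tag{1}$$
Hence neither averaging nor centering increases the norm.

## 3 PROBLEM FORMULATION

Node $i$ has a differentiable expected loss $f_i:\mathbb R^n\to\mathbb R$. Given $\lambda>0$, the network minimizes
$$F(x):=\frac1N\sum_{i=1}^NF_i(x),\qquad F_i(x):=\min_\theta\Big\{f_i(\theta)+\frac\lambda2\|\theta-x\|^2\Big\}. \tag{2}$$
The inner minimizer $\hat\theta_i(x)$ is the personalized model. We write $F^*=\inf F$, and $x^*$ for the minimizer in the strongly convex case.

**Operational Assumptions.** The following conditions come from the source.

**Assumption 1.** *The digraph is strongly connected. All nodes know a bound on its diameter and the quantization level $\Delta>0$.*

**Assumption 2.** *Either (a) every $f_i$ is $\mu$-strongly convex, or (b) every $\nabla f_i$ is $L$-Lipschitz, $\lambda>2L$, and $F^*>-\infty$.*

**Assumption 3.** *At each fixed point, a sample gradient of $f_i$ is unbiased and has variance at most $\gamma_f^2$.*

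**Assumption 4.** *With $f=\frac1N\sum_if_i$, every $x$ satisfies $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_f^2$.*

Assumption 1 lets the nodes compute the average in (5) below. Assumption 3 serves only to evaluate the accuracy $\delta$ in (4). Assumption 4 is used only in the non-convex case.

## 4 THE Q-pFedMe ITERATION

Fix a local step size $\eta>0$, a number $B$ of local steps, a relaxation parameter $\beta\ge1$, and a common initial point $x^0$. In round $r$, node $i$ starts from $x^r_{i,0}=x^r$ and computes
$$x^r_{i,b+1}=x^r_{i,b}-\eta g^r_{i,b},\qquad g^r_{i,b}:=\lambda\big(x^r_{i,b}-\tilde\theta_i(x^r_{i,b})\big),\qquad 0\le b<B. \tag{3}$$
The algorithm requires $\tilde\theta_i$ to be *$\delta$-approximate*: at every query point $x$,
$$\mathbb E\|\tilde\theta_i(x)-\hat\theta_i(x)\|^2\le\delta^2. \tag{4}$$
Every node then sets
$$x^{r+1}=(1-\beta)x^r+\beta q^r,\qquad q^r:=\Delta\Big\lfloor\frac1N\sum_{i=1}^N\big\lfloor x^r_{i,B}/\Delta\big\rfloor\Big\rfloor. \tag{5}$$
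Here $q^r$ is the specified output of the source's averaging routine, DQuFTA. As in the source, the network enters the convergence analysis only through this output. We put
$$\tau:=\eta B,\qquad \tilde\eta:=\beta\tau.$$

**Approximating the Proximal Operator.** A node draws a fresh i.i.d. mini-batch $\mathcal D$ with average loss $\tilde f_i(\cdot\,;\mathcal D)$. It runs a solver on $\tilde h_i(\theta):=\tilde f_i(\theta;\mathcal D)+\frac\lambda2\|\theta-x\|^2$ until $\|\nabla\tilde h_i(\tilde\theta_i)\|^2\le\nu$. Lemma 1 gives the resulting $\delta$.

**Comparison with the Literature.** Viewing a round as an inexact gradient step is standard (Wang et al., 2022, Section 3.1). The closest short proof is that of Bastianello et al. (2023), who combine contraction with the triangle inequality for quantized averaging with one local step. Contraction arguments for several local steps appear in Malinovsky et al. (2020). These arguments control distances, and converting a distance to a function gap multiplies the error floor by the condition number.

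The descent argument of Ajalloeian & Stich (2020) gives a floor of the right order. However, its initial term is $F(x^0)-F^*$, which can exceed the coefficient required in (8) by a factor of the order of the condition number. Our proof uses the triangle inequality as Bastianello et al. do, but keeps the function gap that the contraction estimate discards.

## 5 CONVERGENCE ANALYSIS

We first record the standard properties of Moreau envelopes (see Beck, 2017, Chapter 6, and Mishchenko et al., 2023) and the value of $\delta$. All proofs are in Appendix A.

**Proposition 1.** *Under Assumption 2, $\nabla F_i$ is $\lambda$-Lipschitz and*
$$\nabla F_i(x)=\lambda\big(x-\hat\theta_i(x)\big)=\nabla f_i\big(\hat\theta_i(x)\big). \tag{6}$$
*In case (a), $F_i$ is strongly convex with modulus $\mu_F:=\lambda\mu/(\lambda+\mu)$.*

**Lemma 1.** *Let Assumptions 2 and 3 hold, with $m=\lambda+\mu$ in case (a) and $m=\lambda-L$ in case (b). Put $\xi:=\nabla\tilde f_i(\cdot\,;\mathcal D)-\nabla f_i$. Suppose that (i) $\tilde h_i$ is $m$-strongly convex, or (ii) $\mathbb E\|\xi(\tilde\theta_i)\|^2\le\gamma_f^2/|\mathcal D|$. Then (4) holds with*
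$$\delta^2=\frac2{m^2}\Big(\frac{\gamma_f^2}{|\mathcal D|}+\nu\Big). \tag{7}$$

For the strongly convex case, set $\kappa_F:=\lambda/\mu_F$, $\sigma_*:=[\![\nabla F_i(x^*)]\!]$, and $\sigma_{F,1}^2:=2\sigma_*^2$. The source's constants are
$$C_1=\Big(1+\frac{\mu_F}4\Big)\frac{16\lambda^2\delta^2}{\mu_F},\quad C_2=\Big(1+\frac{\mu_F}4\Big)256\kappa_F\Big(\sigma_{F,1}^2+\frac{\lambda^2\delta^2}B\Big),\quad C_3=\Big(1+\frac4{\mu_F}\Big)4n\Delta^2.$$
Define the error floor and the full bound by
$$\Psi:=C_1+\frac{\tilde\eta^2}{\beta^2}C_2+\frac{\beta^2}{\tilde\eta}C_3,\qquad \mathcal E_R:=\mu_Fe^{-\tilde\eta\mu_FR/4}\|x^0-x^*\|^2+\Psi.$$
Let $\bar x_R$ be the average of $x^0,\dots,x^{R-1}$ with weights proportional to $\alpha_r:=(1-\tilde\eta\mu_F/4)^{-(r+1)}$.

**Theorem 1 (Strongly convex case; Anonymous, 2026, Theorem 1).** *Consider (3)–(5) under Assumption 2(a), with*
$$\frac2{2+\mu_F}\le\tilde\eta\le\hat\eta_1:=\frac1{6\lambda(1+128\kappa_F/\beta)}.$$

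(a) **(Global model)** *For $R\ge1/(\tilde\eta\mu_F)$,*
$$\mathbb E[F(\bar x_R)-F^*]\le\mathcal E_R. \tag{8}$$
*If $\tilde\eta=\tilde\eta_{\rm opt}:=(\beta^4C_3/(2C_2))^{1/3}$, then*
$$\limsup_{R\to\infty}\mathbb E[F(\bar x_R)-F^*]\le C_1+\min\Big\{3\Big(\frac{\beta^2C_2C_3^2}4\Big)^{1/3},\ \frac{\hat\eta_1^2}{\beta^2}C_2+\frac{\beta^2}{\hat\eta_1}C_3\Big\}. \tag{9}$$
*If $\tilde\eta=\hat\eta_1$, this holds with the second entry of the minimum.*

(b) **(Personalized models)** *For every $R\ge1$,*
$$\frac1N\sum_{i=1}^N\mathbb E\|\tilde\theta_i(x^R)-x^*\|^2\le\frac{80}{\mu_F}\mathcal E_R+3\Big(\frac{\sigma_{F,1}^2}{\lambda^2}+\delta^2\Big). \tag{10}$$

These are the source's bounds (8)–(10), with the factors hidden by its $\mathcal O$-notation written out.

**Theorem 2 (Non-convex case).** *Consider (3)–(5) under Assumptions 2(b) and 4, with $\lambda\tilde\eta\le1/5$. Let $r^*$ be uniform on $\{0,\dots,R-1\}$ and independent of the run.*

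(a) **(Global model)**
$$\mathbb E\|\nabla F(x^{r^*})\|^2\le\frac{4(F(x^0)-F^*)}{\tilde\eta R}+19\lambda^2\delta^2+75\lambda^2\tau^2\sigma_f^2+\frac{48\beta^2n\Delta^2}{\tilde\eta^2}. \tag{11}$$

(b) **(Personalized models)**
$$\frac1N\sum_{i=1}^N\mathbb E\|\tilde\theta_i(x^{r^*})-x^{r^*}\|^2\le\frac{12}{\lambda^2}\Big(\mathbb E\|\nabla F(x^{r^*})\|^2+\sigma_f^2\Big)+3\delta^2. \tag{12}$$

The source assumes $\lambda\ge\sqrt{8L^2+1}$, and its proof selects $\tilde\eta=1/(24(\lambda+16\lambda^2))$. For that choice, (11) and (12) imply the bounds of its Theorem 2.

**Novelty of the Analysis.** The simplification has three parts.

1. The largest local error $M$ satisfies $M\le\lambda\delta+\lambda\tau(G+M)$, where $G=[\![\nabla F_i(x^r)]\!]$. Solving for $M$ replaces the drift recursion that the source imports from T Dinh et al. (2020, Lemma 5).
2. The Lipschitz bound $G\le\sigma_*+\lambda[\![x^r-x^*]\!]$ replaces the diversity lemma (the source's Lemma 2).
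3. Only the exact gradient step is expanded. Drift, solver error, and rounding are absorbed together, which replaces the source's Lemma 3.

The individual devices are known. Bounding a drift in terms of itself is used, for sums of squares, by Mishchenko et al. (2020). The $L^2$ triangle inequality is applied to local updates by Tovmasyan et al. (2026, Appendix A.8). The estimate for an exact gradient step is textbook material, and the exponential weights follow Stich (2019). Our contribution is to arrange these devices so that the three lemmas above are not needed.

**Comparison of Convergence Guarantees.** Theorem 1 spells out three points that the printed statement leaves implicit.

- *Number of rounds.* The source prints no condition on $R$, but its proof (Appendix D.4.3) assumes $R\ge4/(\tilde\eta\mu_F)$. We need a quarter of that.
- *Personalized bound.* The source writes $\mathcal O(\mathbb E[F(\bar x_R)-F^*])$ in (10). T Dinh et al. (2020, Theorem 1) define this symbol to mean the upper bound in part (a), and we follow their definition.
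- *Inner solver.* The source derives (7) by applying Assumption 3 at $\tilde\theta_i$. That point depends on the mini-batch, so the step amounts to condition (ii) of Lemma 1. Condition (i) is an alternative, and it holds whenever the sample losses are themselves $\mu$-strongly convex or $L$-smooth, respectively.

**Remark 1.** Put $\rho:=(1-\tilde\eta\mu_F/4)^R$ and $\zeta:=\frac54\lambda(\delta+\tau\sigma_*)+2\sqrt n\Delta/\tau$. Our proof shows that, for every $R\ge1$,
$$\frac{3\mu_F}{20}\mathbb E\|x^R-x^*\|^2+(1-\rho)\,\mathbb E[F(\bar x_R)-F^*]\le\frac{3\mu_F}{20}\rho\|x^0-x^*\|^2+(1-\rho)\frac{12\zeta^2}{5\mu_F}. \tag{13}$$
The only step-size conditions it uses are $\lambda\tilde\eta\le1/6$ and $\kappa_F\lambda\tau\le1/5$. Thus (13) is available for every $\lambda>0$, whereas the interval in Theorem 1 is empty unless $\lambda\le2/11$.

## 6 EXAMPLES

We show that none of the three qualifications can be dropped. Take $N=B=\beta=\eta=\Delta=1$ and $\lambda=10^{-5}$. The step-size conditions of Theorem 1 then hold whenever $\kappa_F\le16$. With exact proximal points, the iteration is $x^{r+1}=\lfloor x^r-\nabla F(x^r)\rfloor$.

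**Number of Rounds.** Let $f(\theta)=\frac\lambda2\theta_1^2+\frac\lambda{30}\theta_2^2$. Then $\mu_F=\lambda/16$ and $F(x)=4\mu_Fx_1^2+\frac{\mu_F}2x_2^2$. Start at $(t,0)$ with $t>2R$. The first coordinate stays in $[0,t]$ and falls by at most $\lambda t/2+1$ per round. For $R\le1/\lambda=1/(16\tilde\eta\mu_F)$, it follows that $F(\bar x_R)-F^*\ge\mu_F(t-2R)^2$. This exceeds $\mathcal E_R$ for large $t$, so our condition on $R$ is sharp up to a constant factor.

**Personalized Bound.** Fix $R\ge2$. Let $f(\theta)=\frac\lambda2(\theta-c)^2$, where $c=\alpha_0/\sum_{r<R}\alpha_r\in(0,1)$. From $x^0=1$ we get $x^r=0$ for all $r\ge1$, so $\bar x_R=c=x^*$. The actual gap, $\delta$, and $\sigma_{F,1}$ all vanish, yet $\hat\theta(x^R)=c/2\ne x^*$. Hence the actual gap cannot replace $\mathcal E_R$ in (10).

**Inner Solver.** Let $f(\theta)=\frac\lambda2\theta^2$ and $|\mathcal D|=1$, and fix an integer $k\ge2$. Let $\phi(t)=\sin\pi t$ on $[-1,1]$ and $\phi=0$ elsewhere. Use the sample gradient
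$$\lambda\theta+\varepsilon k\,\phi\big(2k^2(\theta-u)\big),$$
where $u$ is uniform on $[k,k+1]$ and $\varepsilon$ is an independent uniform sign. Assumption 3 holds with $\gamma_f=1$.

For $x\in J:=[k-1,k+2]$, the derivative of $\tilde h$ has opposite signs at $u\pm1/(4k^2)$, so it has a zero in $J$. A solver returning such a zero meets the stopping rule. From $x^0=k$, it keeps every iterate in $J$, and the gap stays at least $\mu_F(k-1)^2/2$. The floor $\Psi$ computed from (7) does not depend on $k$. The stopping rule alone therefore cannot replace (4).

## 7 CONCLUSION

**Conclusion.** The strongly convex and non-convex guarantees for Q-pFedMe follow from a single comparison between a round and an exact gradient step. Adding the errors before squaring removes the supporting lemmas of the earlier analysis and preserves its constants.

**Limitations.** We do not revisit the running time of the averaging routine, which is the subject of the source's Theorem 3. Like the source, we allow biased solver errors, so the $\delta^2$ term does not improve with $N$.

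## A THEORY

### A.1 Proof of Proposition 1

Let $c=\mu$ in case (a) and $c=-L$ in case (b). Then $f_i-\frac c2\|\cdot\|^2$ is convex and $\lambda+2c>0$. The inner problem in (2) is strongly convex, and its minimizer $p$ satisfies $u:=\lambda(x-p)=\nabla f_i(p)$. Substituting $\theta=p+w$ in the definition of $F_i(x+v)$ gives
$$F_i(x+v)-F_i(x)-\langle u,v\rangle=\min_w\Big\{\big[f_i(p+w)-f_i(p)-\langle u,w\rangle\big]+\frac\lambda2\|v-w\|^2\Big\}.$$
The square bracket vanishes at $w=0$ and is always at least $\frac c2\|w\|^2$. The minimum therefore lies between $\frac{\lambda c}{2(\lambda+c)}\|v\|^2$ and $\frac\lambda2\|v\|^2$. This proves (6) and the strong convexity claim.

For a second point $x'$ with corresponding $p',u'$, we have $\langle u-u',p-p'\rangle\ge c\|p-p'\|^2$. Hence
$$\lambda^2\|x-x'\|^2=\|u-u'+\lambda(p-p')\|^2\ge\|u-u'\|^2+\lambda(\lambda+2c)\|p-p'\|^2\ge\|u-u'\|^2.\qquad\square$$

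### A.2 Proof of Lemma 1

Let $h_i:=f_i+\frac\lambda2\|\cdot-x\|^2$. It is $m$-strongly convex, with $\nabla h_i(\hat\theta_i)=0$ and $\nabla\tilde h_i=\nabla h_i+\xi$. Under (i),
$$m\|\tilde\theta_i-\hat\theta_i\|\le\|\nabla\tilde h_i(\tilde\theta_i)-\nabla\tilde h_i(\hat\theta_i)\|\le\sqrt\nu+\|\xi(\hat\theta_i)\|.$$
Since $\hat\theta_i$ is independent of the mini-batch, $\mathbb E\|\xi(\hat\theta_i)\|^2\le\gamma_f^2/|\mathcal D|$. Under (ii), we use instead
$$m\|\tilde\theta_i-\hat\theta_i\|\le\|\nabla h_i(\tilde\theta_i)\|\le\sqrt\nu+\|\xi(\tilde\theta_i)\|.$$
In either case, squaring and taking expectations gives (7). $\square$

### A.3 Proof of Theorem 1

#### A.3.1 Additional notations

Define the error $e^r$ of round $r$ and the gradient size $G_r$ by
$$x^{r+1}=x^r-\tilde\eta\big(\nabla F(x^r)+e^r\big),\qquad G_r:=[\![\nabla F_i(x^r)]\!].$$
By (4) and Proposition 1, each update preserves square integrability, so all norms below are finite.

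#### A.3.2 Supporting lemma

**Lemma 2 (Error of one round).** *Under Assumption 2, if $\lambda\tau\le1/5$, then*
$$[\![e^r]\!]\le\tfrac54\lambda(\delta+\tau G_r)+2\sqrt n\Delta/\tau.$$

*Proof.* Let $M:=\max_{b<B}[\![g^r_{i,b}-\nabla F_i(x^r)]\!]$. Each local direction has norm at most $G_r+M$, so $[\![x^r_{i,b}-x^r]\!]\le\tau(G_r+M)$. By (4) and (6), $[\![g^r_{i,b}-\nabla F_i(x^r_{i,b})]\!]\le\lambda\delta$. Since $\nabla F_i$ is $\lambda$-Lipschitz,
$$M\le\lambda\delta+\lambda\tau(G_r+M),\qquad\text{and so}\qquad M\le\tfrac54\lambda(\delta+\tau G_r).$$
By (3) and (5),
$$e^r=\frac1{NB}\sum_{i,b}\big(g^r_{i,b}-\nabla F_i(x^r)\big)+\frac1\tau\Big(\frac1N\sum_ix^r_{i,B}-q^r\Big).$$
The first term is an average and has norm at most $M$. The two roundings in (5) move each coordinate by less than $2\Delta$ in total, so the second has norm at most $2\sqrt n\Delta/\tau$. $\square$

#### A.3.3 Completing the proof of Theorem 1

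The hypothesis $\tilde\eta\le\hat\eta_1$ reads $6\lambda\tilde\eta+768\kappa_F\lambda\tau\le1$. In particular, $\lambda\tilde\eta\le1/6$ and $\kappa_F\lambda\tau\le1/5$. Take $\zeta$ and $\rho$ from Remark 1, and put
$$s:=\tilde\eta\mu_F/4\le1/24,\qquad d_r:=[\![x^r-x^*]\!],\qquad\Phi_r:=\mathbb E[F(x^r)-F^*].$$

**The recursion.** Since $G_r\le\sigma_*+\lambda d_r$ and $\lambda^2\tau\le\mu_F/5$, Lemma 2 gives $[\![e^r]\!]\le\mu_Fd_r/4+\zeta$.

Strong convexity gives $\langle\nabla F(x),x-x^*\rangle\ge F(x)-F^*+\frac{\mu_F}2\|x-x^*\|^2$, and smoothness gives $\|\nabla F(x)\|^2\le2\lambda(F(x)-F^*)$. The distance $a:=[\![x^r-\tilde\eta\nabla F(x^r)-x^*]\!]$ after an exact step therefore satisfies
$$a^2\le(1-4s)d_r^2-2\tilde\eta(1-\lambda\tilde\eta)\Phi_r\le(1-2s)^2d_r^2-\frac{20s}{3\mu_F}\Phi_r.$$
Apply the triangle inequality, and then Jensen's inequality with weights $1-2s,\ s,\ s$:
$$\begin{aligned}
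d_{r+1}^2\le\Big(a+sd_r+s\frac{4\zeta}{\mu_F}\Big)^2&\le\frac{a^2}{1-2s}+sd_r^2+s\frac{16\zeta^2}{\mu_F^2}\\
&\le(1-s)d_r^2+\frac{20s}{3\mu_F}\Big(\frac{12\zeta^2}{5\mu_F}-\Phi_r\Big).
\end{aligned}$$
Iterate this for $r=0,\dots,R-1$. The weights $s(1-s)^{R-1-r}$ sum to $1-\rho$ and are proportional to $\alpha_r$, so convexity of $F$ gives (13).

**The constants.** The lower bound on $\tilde\eta$ gives $2\le2\tilde\eta+\tilde\eta\mu_F\le2\tilde\eta+1/6$. Thus $\tilde\eta\ge11/12$ and $\lambda\le2/11<1$. Using $\beta^2/\tilde\eta=\tilde\eta/\tau^2$, we obtain
$$\mu_F\Psi\ge16(\lambda\delta)^2+256(\lambda\tau\sigma_*)^2+\tfrac{11}3\big(2\sqrt n\Delta/\tau\big)^2.$$
By Cauchy–Schwarz,
$$\zeta^2\le\Big(\frac{25}{256}+\frac{25}{4096}+\frac3{11}\Big)\mu_F\Psi\le\frac5{12}\mu_F\Psi. \tag{14}$$

**Part (a).** If $\tilde\eta\mu_FR\ge1$, then $\rho\le e^{-sR}\le e^{-1/4}<4/5$. Drop the first term of (13), divide by $1-\rho$, and use (14):
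$$\mathbb E[F(\bar x_R)-F^*]\le\tfrac34\mu_Fe^{-sR}d_0^2+\Psi\le\mathcal E_R.$$
The limit superior is therefore at most $\Psi$. As a function of $\tilde\eta>0$, $\Psi$ attains its minimum $C_1+3(\beta^2C_2C_3^2/4)^{1/3}$ at $\tilde\eta_{\rm opt}$. This minimum is at most the value at $\hat\eta_1$, which proves both asymptotic claims.

**Part (b).** Dropping the second term of (13) instead gives $d_R^2\le20\mathcal E_R/(3\mu_F)$. By (4) and (6),
$$[\![\tilde\theta_i(x^R)-x^*]\!]\le\delta+G_R/\lambda+d_R\le\delta+\sigma_*/\lambda+2d_R.$$
The square of the right side is at most $3\delta^2+3\sigma_*^2/\lambda^2+12d_R^2$, which gives (10). $\square$

### A.4 Proof of Theorem 2

Let $\Gamma_r:=[\![\nabla F(x^r)]\!]$ and $w_i:=\nabla F_i(x^r)-\nabla f_i(x^r)$. By (6), $[\![w_i]\!]\le LG_r/\lambda\le G_r/2$. At the point $x^r$ we have
$$\nabla F_i=\nabla F+(\nabla f_i-\nabla f)+(w_i-\bar w).$$
Assumption 4 and (1) give $G_r\le\Gamma_r+\sigma_f+G_r/2$, that is, $G_r\le2(\Gamma_r+\sigma_f)$. Since $\lambda\tau\le\lambda\tilde\eta\le1/5$, Lemma 2 yields
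$$[\![e^r]\!]\le\Gamma_r/2+\zeta',\qquad\zeta':=\tfrac54\lambda\delta+\tfrac52\lambda\tau\sigma_f+2\sqrt n\Delta/\tau.$$
By smoothness and $\lambda\tilde\eta\le1$,
$$\begin{aligned}
\mathbb E[F(x^{r+1})-F(x^r)]&\le-\tilde\eta\,\mathbb E\langle\nabla F(x^r),\nabla F(x^r)+e^r\rangle+\frac{\tilde\eta}2[\![\nabla F(x^r)+e^r]\!]^2\\
&=\frac{\tilde\eta}2\big([\![e^r]\!]^2-\Gamma_r^2\big)\le-\frac{\tilde\eta}4\Gamma_r^2+\tilde\eta\zeta'^2.
\end{aligned}$$
Summing over $r<R$ gives
$$\frac1R\sum_{r<R}\Gamma_r^2\le\frac{4(F(x^0)-F^*)}{\tilde\eta R}+4\zeta'^2.$$
Bounding $\zeta'^2$ by three times the sum of the squares of its terms proves (11).

Finally, $[\![\tilde\theta_i(x^r)-x^r]\!]\le\delta+G_r/\lambda\le\delta+2(\Gamma_r+\sigma_f)/\lambda$. Squaring in the same way and averaging over $r<R$ proves (12). $\square$
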